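# Constant-Factor Optimal Age of Information for Data-Partitioned Tasks Without Feedback or Rate Tuning

Claude

*Autonomous unpublished manuscript*

**Abstract.** A data-partitioned task refreshes the receiver only when all of its parts have been processed. Servers that independently keep their freshest task may therefore rarely finish the same one. This paper studies a simple alternative: every node keeps the task whose sequence number has more trailing binary zeros. We assume at-will generation, preemption, a fixed partition of equal-sized tasks, and capacities that do not react to the policy. For every acyclic task graph and arbitrary time-varying capacities, the expected mean age of information (MAoI) of this rule is at most 2.083 times the offline optimum, plus a term that vanishes with the sampling period. The model includes independent exponential service times. No feedback-free policy that holds one task per node can guarantee a factor below 1.721. For $n$ parallel unit-rate exponential servers, we also show that the minimum MAoI over all causal policies is $\ln n+\frac12\ln(2\ln n)+\gamma+\frac12+o(1)$, where $\gamma$ is Euler's constant. Periodic first-come-first-served operation attains this expansion.

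## I. Introduction

The age of information (AoI) is the time since the generation of the newest task whose result has been received [2]. In mobile edge computing (MEC), a user equipment (UE) can reduce it by dividing each task between its own processor and one or more edge servers. Such data-partitioned tasks contain a *join*: the receiver needs all parts of the *same* task. The resources that process these parts differ in speed, and their speeds vary with load, fading and interference. A designer therefore needs to know how fresh the results can be, and how much knowledge of the network is needed to come close to that limit.

Several works evaluate particular schemes. Dong et al. [1] studied data-partitioned tasks in large-scale MEC networks under the first-come-first-served (FCFS) discipline. They represented the local and remote branches by a Jackson network with thinned Poisson inputs. Their results show that the mean AoI (MAoI) depends strongly on the computing offloading ratio (COR) and the task generation rate (TGR). In [3], the MAoI of uncoded and coded computation was derived for a master node that coordinates parallel workers. In [4], the MAoI was derived for whole updates that are routed to, or duplicated over, two queues. These works do not compare their schemes with the best possible policy.

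Such comparisons are available for networks without joins. In [5], preemptive last-generated-first-served scheduling was proved age-optimal in multihop networks with exponential service. The same work gave an additive guarantee for new-better-than-used service on trees. Competitive ratios for sources sharing a channel were obtained in [7], [8].

A join changes the problem. Consider $n$ parallel exponential servers of rate $\mu$ with Poisson TGR $\xi$, where each server discards its task when a newer one arrives. This last-come-first-served (LCFS) system is a preemptive M/G/1/1 queue whose service time $S$ is the maximum of $n$ exponentials. Its MAoI is $1/(\xi\,\mathbb E e^{-\xi S})$ [6], which equals
$$\frac1\xi\prod_{j=1}^n\Big(1+\frac{\xi}{j\mu}\Big).\tag{1}$$
For $n=1$, faster sampling always helps. For $n\ge2$, the MAoI grows as $\xi^{n-1}$. Three questions follow.

1. Is the optimal MAoI of an arbitrary task graph governed by a simple quantity?
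2. Can it be approached without feedback, service statistics or a tuned TGR?
3. When the statistics are known, how much does FCFS lose against the best causal policy?

The contributions of this paper are as follows. Throughout, tasks can be generated at will, the partition is fixed, and preemption is allowed.

1. We introduce the *ruler policy*, which uses no feedback and holds one task per node. For equal-sized tasks, any acyclic graph and any exogenous capacities, its expected MAoI is within a factor $1+3/(4\ln2)<2.083$ of the offline optimum, up to an arbitrarily small sampling term. The optimum is thereby determined, within the same factor, by the mean latency of one task in an empty network (Theorem 1). To our knowledge, this is the first such guarantee for networks with joins.
2. For independent and identically distributed (i.i.d.) task sizes, with arbitrary dependence between the parts of a task, a variant achieves at most 5.17 times that latency, plus a sampling term (Theorem 2).
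3. No feedback-free policy with one task per node can guarantee a factor below $1+1/\ln4>1.721$. The ruler policy asymptotically attains this value on the instances that prove the bound (Theorem 3).
4. For $n$ identical parallel exponential servers, we find the optimal causal MAoI up to $o(1)$. Feedback, preemption and discarding together improve on tuned periodic FCFS by only $o(1)$ (Theorem 4).

Several ingredients come from other areas. Shared priorities underlie consistent sampling [9], [10]. Dyadic hierarchies appear in scalable video [11] and universal restart schedules [12], and randomly shifted grids are a standard tool [13]. The constant $\ln4$ occurs in interval splitting [14] and in backup scheduling [15], whose construction also uses trailing zeros. The $\ln\ln n$ term has the same origin as in the double Dixie cup problem [16].

Section II gives the model and Section III the results. Section IV evaluates examples, and Section V concludes. The longer proofs are in the appendices.

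## II. System Model

### A. Network Model

A UE generates tasks at distinct nonnegative times of its choice, finitely many in each bounded interval. We identify a task with its generation time. The processors and links are the nodes of a finite directed acyclic graph. A task *reaches* a node when all predecessors of that node have completed it, or at generation if there are none. It is *delivered* when every node has completed it.

Node $i$ has a locally finite *capacity measure* $c_i$, where $c_i(a,b]$ is the work it can perform during $(a,b]$. Unused capacity is lost. Except in Section III-C, each task needs one unit of work at each node, supplied strictly after it reaches the node. The sizes of the parts are absorbed into the units of $c_i$.

A task generated at time $s$ in an otherwise empty network is delivered at time $\tau(s)=\max_i\tau_i(s)$, where
$$\tau_i(s)=\varphi_i\big(\max\{s,\ \max_{j\to i}\tau_j(s)\}\big),\qquad \varphi_i(t)=\inf\{u>t:c_i(t,u]\ge1\}.$$
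The function $\tau$ is nondecreasing and may be infinite.

The capacities are *exogenous*: they are deterministic, or random and independent of the policy's random seed, and the policy does not affect them. No stationarity or independence between nodes is assumed. Two cases are of particular interest.

- **Exponential service.** If $c_i$ has unit atoms at the points of a Poisson process of rate $\mu_i$, then node $i$ is an exponential server of rate $\mu_i$.
- **Large-scale wireless networks.** A link that must send $D$ bits, and transmits at rate $r$ when its signal-to-interference ratio exceeds $\theta$, has $c_i(dt)=(r/D)\mathbf 1\{\mathrm{SIR}(t)>\theta\}dt$. Any spatial point process, fading law and mobility pattern is allowed, provided the interferers do not react to the policy. This holds when every cell always contains an interferer, as in [1].

### B. Computing Offloading Model

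The partial offloading network of [1] has three nodes: a local processor in parallel with a transmitter followed by an edge server. Here every task visits both branches. The COR $\beta$ is the fraction of its data sent to the remote branch.

A *policy* chooses the generation times, allocates capacity, and may discard tasks. It is *feedback-free* if both of the following hold.

- The generation times and task labels depend only on a random seed.
- Each node's decisions depend only on that seed, its identity, its own capacity and the tasks it has received.

A policy is *one-slot* if each node holds at most one task that has reached it and is unfinished. Memory for matching completed results at a join is not counted.

**The ruler policy.** Fix a resolution $\varepsilon>0$.

1. The UE draws $\zeta$ uniformly from $[0,1)$. It generates tasks with period $\delta=2^\zeta\varepsilon$ and a uniformly random phase.
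2. Tasks are numbered by a binary counter whose initial digits are independent fair bits, drawn as needed. A task whose number has $z$ trailing zeros has *rank* $2^z\delta$.
3. An idle node serves an arriving task at once. A busy node keeps the task of higher rank and discards the other.

Ties are broken arbitrarily. Completions are handled before simultaneous arrivals. The ranks follow the pattern of the marks on a ruler, and the policy is feedback-free and one-slot.

### C. Investigated Performance Metrics

Let $\Delta(t)$ be $t$ minus the latest generation time among the tasks delivered by time $t$, with $\Delta(t)=t$ before the first delivery. For a horizon $T$, the MAoI is
$$\bar\Delta=\frac1T\int_0^T\Delta(t)\,dt.$$
The *offline optimum* $\bar\Delta^*$ is the infimum of $\bar\Delta$ over all policies. These policies may have unlimited buffers and may know all capacities in advance.

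Define the *isolated latency* $F(s)=\min\{\tau(s),T\}-s$ for $s\in[0,T]$, and put $F=0$ elsewhere. Let
$$\mathcal R=\{(s,t):0\le s\le t<s+F(s)\},\qquad B(t)=|\{s:(s,t)\in\mathcal R\}|,$$
where $|\cdot|$ is Lebesgue measure. Since $\tau$ is nondecreasing,
$$(s,t)\in\mathcal R,\ \ s\le v\le t\quad\Longrightarrow\quad B(v)\ge v-s\ \text{ and }\ F(v)>t-v.\tag{2}$$
The *mean isolated latency* is
$$\Lambda=\frac{|\mathcal R|}{T}=\frac1T\int_0^TF(s)\,ds=\frac1T\int_0^TB(t)\,dt.$$

## III. Performance Analysis

We first bound the MAoI of every policy from below. We then analyse the ruler policy, show that its bound is sharp, and determine the optimum for many exponential servers.

### A. Latency Bound

Let $C(s)$ be the first delivery time of a task generated at or after $s$, truncated at $T$.

**Lemma 1.** *Every policy satisfies*
$$T\bar\Delta=\int_0^T(C(s)-s)\,ds,\tag{3}$$
*and $\Delta(t)\ge B(t)$ for $0\le t<T$. In particular, $\bar\Delta^*\ge\Lambda$.*

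*Proof.* For $t<T$ we have $\Delta(t)=|\{s\in[0,t]:C(s)>t\}|$. Fubini's theorem gives (3). The other claims follow from $C(s)\ge s+F(s)$. ∎

### B. Age of Information Under the Ruler Policy

The following lemma removes the topology from the problem.

**Lemma 2.** *Under the ruler policy, let $v<T$ be a task of rank $h$. If $F(v-h)\le h$ and $F(v)\le h$, then $C(v)\le v+F(v)$.*

*Proof.* A task that reaches a node is either served without interruption or discarded. By induction along the graph, a task $w$ can occupy nodes only during $[w,\tau(w))$. If it is never discarded, it is delivered at $\tau(w)$.

There is nothing to prove if $\tau(v)\ge T$. Otherwise $\tau(v)\le v+h$. Every other task $w$ of rank at least $h$ satisfies $|w-v|\ge h$. If $w\ge v+h$, then $w\ge\tau(v)$. If $w\le v-h$, then $\tau(w)\le\tau(v-h)\le v$. Hence $v$ meets only tasks of lower rank, and it is never discarded. ∎

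**Theorem 1.** *Fix any task graph, any capacities, any horizon $T$ and any $\varepsilon>0$. Suppose each task needs one unit of work at each node.*

*(a) With the expectation taken over its seed, the ruler policy satisfies*
$$\mathbb E\bar\Delta\le\Lambda+\frac1{T\ln4}\int_0^T\max\{F(t),B(t),\varepsilon\}\,dt.\tag{4}$$
*Consequently,*
$$\Lambda\le\bar\Delta^*\le\mathbb E\bar\Delta\le\Big(1+\frac{3}{4\ln2}\Big)\Lambda+\frac{\varepsilon}{\ln4}.\tag{5}$$

*(b) For every realisation of the seed and every $y\ge6\varepsilon$,*
$$|\{t\in[0,T):\Delta(t)>y\}|\le4\,|\{t\in[0,T):B(t)>y/12\}|.$$

*Proof.* See Appendix A. ∎

By Lemma 1, part (b) compares the age violation time of the ruler policy with that of every other policy, at all these thresholds at once. For random exogenous capacities, Theorem 1 applies after conditioning on them. The bound (5) only improves as $\varepsilon$ decreases, so the TGR need not be matched to the service rates.

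For the network of [1], let $G$, $K$ and $H$ be the mean local computing, offloading and edge computing times of a whole task.

**Corollary 1.** *Suppose the three nodes are independent exponential servers with means $a=(1-\beta)G$, $b=\beta K$ and $c=\beta H$. Put*
$$M(\beta)=b+c+\frac{a^3}{(a+b)(a+c)}.$$
*Every policy with COR $\beta$ has $\liminf_{T\to\infty}\mathbb E\bar\Delta\ge M(\beta)$. The ruler policy has $\mathbb E\bar\Delta\le2.083\,M(\beta)+\varepsilon/\ln4$. The function $M$ is convex on $[0,1]$.*

*Proof.* The isolated latency before truncation has the law of $\max\{aX_1,bX_2+cX_3\}$, where the $X_i$ are independent unit exponentials. This expression is convex in $\beta$. By memorylessness, its mean is $b+c+a\,\mathbb P(aX_1>bX_2+cX_3)=M(\beta)$. Thus $\mathbb E\Lambda$ increases to $M(\beta)$ as $T\to\infty$, and (5) applies. ∎

Up to these constants, the joint choice of a fixed COR, the TGR and the discipline reduces to minimising one convex function of one variable.

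### C. Random Task Sizes

Now let each task have a random vector $\mathbf w$ of positive work requirements, one for each node. The vectors are i.i.d. across tasks and independent of the seed and the capacities. The entries of one vector may be arbitrarily dependent. For example, all of them may be proportional to one heavy-tailed task size.

Let $F(s;\mathbf w)$ be the corresponding truncated isolated latency, and put $\Lambda_{\mathbf w}=T^{-1}\int_0^T\mathbb EF(s;\mathbf w)\,ds$. The *ruler policy with expiry* also discards an unfinished task when its age reaches its rank.

**Theorem 2.** *In this model, the ruler policy with expiry satisfies*
$$\mathbb E\bar\Delta\le3\Big(1+\frac1{\ln4}\Big)\Lambda_{\mathbf w}+\frac{3\varepsilon}{\ln4}\le5.17\,\Lambda_{\mathbf w}+2.17\,\varepsilon.$$
*Every FCFS policy that discards nothing, and whose generation times are independent of the work vectors, has $\mathbb E\bar\Delta\ge\Lambda_{\mathbf w}$.*

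*Proof.* See Appendix B. ∎

This comparison covers FCFS at its best TGR. It does not cover policies that select small tasks.

### D. Sharpness

A *parallel network* is a task graph with no edges.

**Theorem 3.** *For every $\eta>0$, there are a parallel network, a horizon and a finite family of capacity profiles with the following properties.*

*(a) In every profile, $\max\{F(t),B(t)\}\le(1+\eta)\Lambda$ for all $t$.*

*(b) Every randomised feedback-free one-slot policy has, in some profile,*
$$\mathbb E\bar\Delta\ge\Big(1+\frac1{\ln4}-\eta\Big)\bar\Delta^*.$$

*Proof.* See Appendix C. ∎

By (a) and (4), the ruler policy with small $\varepsilon$ has ratio at most $1+(1+\eta)/\ln4$ on this family. Hence no feedback-free one-slot policy satisfies (4) with a coefficient smaller than $1/\ln4$.

### E. The Optimum for Many Exponential Servers

Consider $n$ parallel independent exponential servers of rate $\mu$. A policy is *causal* if, for every $t$, the whole history up to $t$ is independent of the capacities after $t$. A causal policy may use complete instantaneous feedback, unlimited buffers, preemption and discarding. Let $\bar\Delta_n^{\rm c}$ be the infimum of $\liminf_{T\to\infty}\mathbb E\bar\Delta$ over causal policies.

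**Theorem 4.** *As $n\to\infty$,*
$$\mu\bar\Delta_n^{\rm c}=\ln n+\tfrac12\ln(2\ln n)+\gamma+\tfrac12+o(1).\tag{6}$$
*The expansion is attained by FCFS with periodic generation at the TGR*
$$\xi_n=\mu\,\frac{1-1/(2\ln n)}{\ln(2\ln n)}.$$

*Proof.* See Appendix D. ∎

The latency bound gives only $\ln n+\gamma+o(1)$. The remaining terms arise because two deliveries require two completions at every server.

## IV. Numerical Results and Analysis

All values in this section are evaluations of formulas in the limit $T\to\infty$.

### A. Validation

Two single-node examples can be solved directly. In both, take $x\ge2\varepsilon$.

First, let the service time be the constant $x$. The ruler policy delivers exactly the tasks of rank at least $x$. Their spacing is log-uniform on $[x,2x)$, with mean $x/\ln2$. The expected MAoI is therefore $x+x/\ln4$, and (4) holds with equality.

Second, let the capacity consist of unit atoms at the multiples of $x$. Then $\bar\Delta^*=x/2$. The ruler policy delivers the highest-ranked task of each period. By reflection symmetry, that task has mean age $x/2$ on delivery, so the expected MAoI is $x$. The worst-case ratio of the ruler policy, as $\varepsilon\to0$, thus lies between 2 and 2.083.

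### B. Analysis

Consider $n$ parallel unit-rate exponential servers, and let $\mathcal H_n=\sum_{j\le n}1/j$. In the limit, $F(t)$ and $B(t)$ are independent maxima of $n$ exponentials. As $\varepsilon\to0$, the bound (4) becomes $\mathcal H_n+\mathcal H_{2n}/\ln4$.

| $n$ | Lower bound $\mathcal H_n$ | Tuned FCFS, bound (11) | Ruler, bound (4) | LCFS (1), $\xi=1$ | LCFS (1), $\xi=2$ |
|---|---|---|---|---|---|
| 10 | 2.92 | 4.72 | 5.53 | 11 | 33 |
| 100 | 5.18 | 7.07 | 9.43 | 101 | 2575.5 |
| 1000 | 7.48 | 9.49 | 13.39 | 1001 | 250750.5 |

FCFS has the smallest upper bound, but it needs $n$ and $\mu$, and it is unstable for $\xi\ge\mu$. LCFS performs better at a suitably small TGR, and the table shows how quickly it degrades otherwise. The ruler policy uses neither $n$ nor $\mu$.

## V. Conclusion

For equal-sized tasks with a fixed partition and exogenous capacities, the optimal MAoI lies between the mean isolated latency and 2.083 times that latency. The upper bound is approached by comparing the trailing zeros of sequence numbers. For many identical parallel exponential servers, periodic FCFS is optimal among causal policies up to a vanishing error.

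The best ratio for feedback-free one-slot policies remains open between 1.721 and 2.083. The results do not cover a COR that changes from task to task, interference that reacts to the policy, or the energy spent on discarded work.

## Appendix A: Proof of Theorem 1

Call the numbers $2^j\delta$, $j\in\mathbb Z$, the *scales*. A scale is at least $\delta$ exactly when it is at least $\varepsilon$. For a scale $h\ge\delta$, let $\mathcal G_h$ be the two-sided progression of step $h$ that contains the tasks of rank at least $h$. For $h<\delta$, define $\mathcal G_h$ by repeatedly inserting midpoints. The rank $h(v)$ of a grid point $v$ is the largest $h$ with $v\in\mathcal G_h$. Almost surely all ranks are finite.

Given $\delta$, the points of rank $h$ form a progression of step $2h$ with uniform phase. Averaging over $\zeta$ gives, for measurable $f\ge0$,
$$\mathbb E\sum_{\text{scales }h}f(h)=\frac1{\ln2}\int_0^\infty f(h)\,\frac{dh}h.\tag{7}$$

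**Lemma 3.** *Declare any subset of the tasks in $[0,T)$ safe, and call every other grid point in $[0,T)$ unsafe. Let $\sigma(s)$ be the first safe task at or after $s$, or $T$ if there is none. For every nondecreasing $\psi:\mathbb R\to\mathbb R$,*
$$\int_0^T\big[\psi(\sigma(s))-\psi(s)\big]ds\le\sum_{v\text{ unsafe}}h(v)\big[\psi(v+h(v))-\psi(v)\big].$$

*Proof.* We may ignore the countably many $s$ that are grid points or discontinuities of $\psi$. Let $s_h$ be the first point of $\mathcal G_h$ after $s\in(0,T)$. Then $s_h\downarrow s$ as $h\to0$, and $s_h\to\infty$ as $h\to\infty$. Let $h^*$ be the smallest scale at which $s_h$ is safe or at least $T$. Since $\sigma(s)\le s_{h^*}$,
$$\psi(\sigma(s))-\psi(s)\le\sum_{h<h^*}\big[\psi(s_{2h})-\psi(s_h)\big].$$
Every $s_h$ in this sum is unsafe. A term vanishes unless $s_h$ has rank exactly $h$, in which case $s_{2h}=s_h+h$. A given point $v$ of rank $h$ equals $s_h$ only for $s\in(v-h,v)$. Integrating over $s$ proves the claim. ∎

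**Proof of (a).** Declare safe the tasks that satisfy the hypothesis of Lemma 2. Take $\psi(s)=s+F(s)$, which is nondecreasing on $\mathbb R$. Lemma 2 gives $C(s)\le\psi(\sigma(s))$.

A point of rank $h$ is unsafe exactly when it belongs to the deterministic set
$$\mathcal U_h=\begin{cases}[0,T),&h<\varepsilon,\\ \{v:F(v)>h\text{ or }F(v-h)>h\},&h\ge\varepsilon.\end{cases}$$
In both cases $\mathcal U_h\subseteq[0,T)$. By (3), Lemma 3 and the uniform phases,
$$T\big(\mathbb E[\bar\Delta\mid\delta]-\Lambda\big)\le\frac12\sum_h\int_{\mathcal U_h}\big[h+F(v+h)-F(v)\big]dv.\tag{8}$$

We claim that $\int_{\mathcal U_h+h}F\le\int_{\mathcal U_h}F$. For $h<\varepsilon$, this holds because $F$ vanishes outside $\mathcal U_h$. Let $h\ge\varepsilon$. The sets $(\mathcal U_h+h)\setminus\mathcal U_h$ and $\mathcal U_h\setminus(\mathcal U_h+h)$ have equal measure. On the first, $F\le h$. If $v$ lies in the second, then $v-h\notin\mathcal U_h$, so $F(v-h)\le h$ and hence $F(v)>h$. This proves the claim.

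The right side of (8) is therefore at most $\frac12\sum_hh|\mathcal U_h|$. By (7),
$$T(\mathbb E\bar\Delta-\Lambda)\le\frac1{\ln4}\int_0^\infty|\mathcal U_h|\,dh.$$
If $F(v-h)>h$, then $(v-h,v)\in\mathcal R$, and (2) gives $B(v)\ge h$. Thus $v\in\mathcal U_h$ implies $h\le\max\{F(v),B(v),\varepsilon\}$. Fubini's theorem yields (4).

By (2), $(v-r,v+r)\in\mathcal R$ implies $r\le\min\{F(v),B(v)\}$. The map $(v,r)\mapsto(v-r,v+r)$ has Jacobian 2, so $\int\min\{F,B\}\ge|\mathcal R|/2$. Hence
$$\int\max\{F,B\}=2|\mathcal R|-\int\min\{F,B\}\le\tfrac32T\Lambda.$$
Together with (4) and Lemma 1, this gives (5).

**Proof of (b).** Choose the scale $h\in(y/6,y/3]$. Then $h>\varepsilon$. Suppose $\Delta(t)>y$, which implies $t>3h$. Let $v$ be the task of rank $h$ in $(t-3h,t-h]$. If $v$ were safe, Lemma 2 would give $C(v)\le t$, and so $\Delta(t)<3h\le y$. Hence $F(a)>h$ for some $a\in\{v-h,v\}$.

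By (2), $B>h/2>y/12$ on $(a+h/2,a+h)$. These intervals have length $h/2$ and are disjoint for different $v$. Each $v$ accounts for a set of times $t$ of length at most $2h$. This proves (b). ∎

## Appendix B: Proof of Theorem 2

Write $F_v$ for the truncated isolated latency of task $v$ with its own work vector. As in Lemma 2, a task $w$ can occupy nodes before time $T$ only during $[w,w+\min\{F_w,h(w)\})$. Declare a task $v<T$ safe if $F_v\le h(v)$ and no earlier task's interval contains $v$.

A safe task meets no earlier task. Later tasks of equal or higher rank are generated no sooner than $v+h(v)$. Hence $C(v)\le v+F_v$.

The safe tasks cut $[0,T]$ into gaps $x_1,x_2,\dots$. By definition, the safe task that ends gap $k$ has $F_v\le x_{k+1}$. Using (3), and then Lemma 3 with $\psi(s)=s$,
$$T\bar\Delta\le\sum_k\Big(\frac{x_k^2}2+x_kx_{k+1}\Big)\le\frac32\sum_kx_k^2\le3\sum_{v\text{ unsafe}}h(v)^2.\tag{9}$$

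Put $e(y)=\int_0^T\mathbb P(F(s;\mathbf w)>y)\,ds$, so that $\int_0^\infty e(y)\,dy=T\Lambda_{\mathbf w}$. Suppose that a task $v$ of rank $h$ lies in the interval of an earlier task $w$. Then $0<v-w<h(w)$, which forces $h(w)>h$. Thus $w=v-dh$ for an odd integer $d$, with $h(w)>dh$ and $F_w>dh$.

Given $\mathcal G_{2h}$, each of its points lies in $\mathcal G_{2^mh}$ with probability $2^{1-m}$, for $m\ge1$. The event $h(w)>dh$ therefore has probability at most $2/(d+1)$. Given $\delta$, the expected number of unsafe points of rank $h\ge\varepsilon$ is at most
$$\frac1{2h}\Big[e(h)+\sum_{d\text{ odd}}\frac{2\,e(dh)}{d+1}\Big].$$
For $h<\varepsilon$, it is $T/(2h)$. Now apply (7) to (9), and use $\sum_{d\text{ odd}}2/(d(d+1))=\ln4$. This gives
$$\mathbb E\bar\Delta\le\frac3{\ln4}\big[\varepsilon+(1+\ln4)\Lambda_{\mathbf w}\big].$$

Under FCFS without discarding, tasks are delivered in order. Hence $C(s)-s\ge F(s;\mathbf w)$, where $\mathbf w$ belongs to the first task generated at or after $s$. If there is no such task, the inequality holds with an independent copy of $\mathbf w$. This vector has the common law, so (3) gives the lower bound. ∎

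## Appendix C: Proof of Theorem 3

**The profiles.** Choose positive integers $N$ and $m$. Put $\rho=1+1/N$ and $y_j=\rho^j$ for $0\le j\le m$. The network has $m+1$ groups of $N+1$ nodes.

When group $j$ is *active*, its node $r\in\{0,\dots,N\}$ has capacity atoms at the times $ry_j/N+\rho y_j\mathbb Z$. Nodes of inactive groups have atoms at the integers. Every atom has mass $2Ny_m+1$. In profile $j$, exactly the groups $0,\dots,j$ are active.

In profile $j$ we have $F,B\le\rho y_j$. FCFS with period $1/N$ clears each queue at each atom, so
$$\bar\Delta^*\le\rho y_j+1/N\le(1+2/N)y_j.$$
For every $s$, some node of group $j$ has no capacity in $(s,s+y_j]$. Hence $\tau(s)>s+y_j$. Writing $T'=T-y_m$, we get $\Lambda\ge y_jT'/T$. Part (a) follows for large $N$ and $T$.

**Nested sets.** Fix a feedback-free one-slot policy and its seed. An active node behaves identically in all profiles in which it is active. Let $S_j$ be the set of tasks in $[0,T']$ that are completed by time $T$ at all nodes of the groups $0,\dots,j$, when these groups are active. Then $S_0\supseteq S_1\supseteq\dots\supseteq S_m$.

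Any two points of $S_j$ are more than $y_j$ apart. Otherwise some node of group $j$ would have to hold both. In profile $j$, (3) gives
$$T\bar\Delta\ge y_jT'+Q_j',\tag{10}$$
where $Q_j'$ is half the sum of the squared gaps that $S_j$ cuts from $[0,T']$.

Let $Q_j$ be the same quantity for the interval $[-y_m,T'+y_m]$. All gaps of this larger interval are at least $y_j$. The inequality $(x+a)^2\le\rho x^2+(N+1)a^2$ shows that
$$Q_j\le\rho Q_j'+2(N+1)y_m^2.$$

**An entropy bound.** Let $\Phi_j=\sum x\ln x$, summed over the gaps that define $Q_j$. Pass from $S_{j-1}$ to $S_j$ by deleting one point at a time. Merging gaps $a,b\ge y_{j-1}$ increases $Q$ by $ab\ge y_{j-1}(a+b)/2$. It increases $\Phi$ by at most $(a+b)\ln2$. Therefore
$$\frac{Q_j-Q_{j-1}}{y_{j-1}}\ge\frac{\Phi_j-\Phi_{j-1}}{\ln4}.$$
Moreover $\Phi_m\ge Tm\ln\rho$, and $\Phi_0\le2Q_0/e\le Q_0\ln4$. Summing over $j$ gives
$$\frac1N\sum_{j=1}^{m-1}\frac{Q_j}{y_j}+\rho\,\frac{Q_m}{y_m}\ge\frac{Tm\ln\rho}{\ln4}.$$

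The weights on the left sum to $1+m/N$. Taking expectations over the seed, we find an index $j$ with
$$\frac{\mathbb EQ_j}{Ty_j}\ge\frac{m\ln(1+1/N)}{(1+m/N)\ln4}.$$
Choose $N$ large, then $m$, and then $T$. These choices do not depend on the policy. Combining the last bound with (10) and the upper bound on $\bar\Delta^*$ proves (b). ∎

## Appendix D: Proof of Theorem 4

Take $\mu=1$, and write $L=\ln n$ and $\ell=\ln L$.

**Upper bound.** With period $d>1$, the servers are independent D/M/1 queues. The stationary sojourn time in such a queue is exponential with rate $1-\nu$, where $\nu\in(0,1)$ solves $\nu=e^{-d(1-\nu)}$ [17]. Starting empty only reduces the sojourn times. By (3),
$$\limsup_{T\to\infty}\mathbb E\bar\Delta\le\frac d2+\frac{\mathcal H_n}{1-\nu}=\frac{\mathcal H_n+\frac12\ln(1/\nu)}{1-\nu}.\tag{11}$$
The choice $\nu=1/(2L)$ gives $d=1/\xi_n$ and the right side of (6).

**Lower bound.** Fix a large integer $J\ge3$. All error terms below refer to $n\to\infty$. They may depend on $J$, but not on the policy. Put
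$$\omega=\ell^{1/3},\qquad W=\ell^3,\qquad t_0=W+4\ell,\qquad t_1=L-\sqrt L.$$
By (3), it suffices to bound the mean of $C(s)-s$ uniformly over all windows of length $W$ that end at least $2L$ before $T$. Shift time so that the window is $[0,W]$. We condition on the history at $t_1$, when each task's delivery time is largely determined by the number of servers that still lack it.

*Step 1: counting servers.* For $g\in[0,t_0]$ and $0\le j\le J$, let $\mathcal N_j(g)$ be the set of servers with no atom in $(g,t_0]$ and exactly $j$ atoms in $(t_0,t_1]$. With probability $1-o(1/L)$,
$$\#\mathcal N_j(g)=(1+o(1))\,e^{\sqrt L+g+j\ell}/j!\quad\text{uniformly in }g\text{ and }j.\tag{12}$$
Indeed, these counts are binomial with means at least $e^{\sqrt L}$. Apply Chebyshev's inequality with relative tolerance $1/L$ on a grid of mesh $1/L$, and use monotonicity in $g$.

Condition on a history up to $t_1$ that satisfies (12). For a task $g\in[0,t_0]$, let $A(g)$ be the set of servers that have not completed it by $t_1$. Put $p(g)=\ln\#A(g)-\sqrt L$.

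Take tasks $g_0>g_1>\dots>g_r$ in $[0,t_0]$, with $r\le J$. A server in $\mathcal N_j(g_j)$ lacks at least one of $g_0,\dots,g_j$. The sets $\mathcal N_j(g_j)$ are disjoint, so
$$\sum_{j=0}^re^{p(g_j)}\ge(1-o(1))\sum_{j=0}^r\frac{e^{g_j+j\ell}}{j!}.\tag{13}$$
For large $n$ and distinct tasks $g,g'$, this implies
$$p(g)\ge g-1,\qquad\max\{p(g),p(g')\}\ge\min\{g,g'\}+\ell-1.\tag{14}$$

*Step 2: conditional delivery times.* Fix $s\in[0,W]$ and put $z_*=s+2\ell$. Since $\mathcal N_0(s)$ is nonempty, $C(s)>t_1$. By causality, for $z\ge-\sqrt L$, the probability that every server of a given set $A$ has an atom in $(t_1,L+z]$ is at most $\exp(-\#A\,e^{-\sqrt L-z})$. We consider three kinds of task.

- A task generated after $t_0$ needs a new atom at every server of $\mathcal N_0(t_0)$. The probability that any such task is delivered by $L+z_*$ is at most $\exp(-L^2/e)$.

- Call a task $g\in[s,t_0]$ *heavy* if $p(g)\ge s+5\ell/2$. Let $Z$ be the set of servers in $\mathcal N_3(s)$ with no atom in $(t_1,L+z_*]$. Its mean size is $(1+o(1))L/6$, so it is empty with probability at most $e^{-L/7}$. If a heavy task $g$ is delivered by $L+z_*$ and $i\in Z$, then $i\notin A(g)$. For each $i\in\mathcal N_3(s)$, at most three tasks $g\ge s$ have $i\notin A(g)$, and the atoms at $i$ are independent of those at $A(g)$. A union bound over the pairs $(i,g)$ shows that a heavy task is delivered by $L+z_*$ with probability at most $e^{-L/7}+Le^{-\sqrt L}$.

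- Call the remaining tasks in $[s,t_0]$ *light*. By (13) with $r=3$, there are at most three of them.

Consequently, for $-\sqrt L\le z\le z_*$,
$$\mathbb P(C(s)\le L+z)\le\sum_{g\text{ light}}\exp(-e^{p(g)-z})+o(1/L).\tag{15}$$
Define
$$u(s)=\min\Big\{2\ell,\ \min_{g\in[s,t_0]}p(g)-s\Big\},\qquad f(s)=\mathbb EC(s)-s-L-\gamma,$$
where the inner minimum runs over tasks and the expectation is conditional. By (14), $u\ge-1$.

Integrate (15) up to $z=s+u(s)$. Since $\int_0^\infty\exp(-e^x)dx\le1/e$ and $3/e+\gamma<2$,
$$f(s)\ge u(s)-2.\tag{16}$$
Suppose further that one task $g\in[s,t_0]$ has $p(g)\le s+3\ell/2$, and that every other task $g'\in[s,t_0]$ has $p(g')\ge p(g)+\omega$. Integrate (15) up to $z=p(g)+\omega/2$. The other tasks contribute $o(1)$. The term for $g$ is a Gumbel distribution function with mean $p(g)+\gamma$. In this case,
$$f(s)\ge p(g)-s-o(1).\tag{17}$$

*Step 3: cells.* Call a task $g\in[0,W]$ *fast* if $p(g)\le g+\omega$. List the fast tasks as $v_0<v_1<\cdots$. Cell $k\ge1$ is the interval $(v_{k-1},v_k]$. Put
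$$b_k=v_k-v_{k-1},\qquad d_k=p(v_k)-v_k,\qquad a_k=b_k/2+d_k.$$
By (14), every task in $(v_{k-1},t_0]$ has $p\ge v_{k-1}+\ell-1$. Hence
$$-1\le d_k\le\omega,\qquad b_k+d_k\ge\ell-1,\qquad a_k\ge\ell/2-1.\tag{18}$$

Call a cell *short* if $b_k\le\ell+\omega$. Then $p(v_k)\le v_{k-1}+\ell+2\omega$. For $s$ in the cell with $s>v_{k-1}+3\omega+1$, we have $p(v_k)+\omega\le s+\ell-1$. By (14), the bound (17) then applies with $g=v_k$. On the rest of the cell, (16) gives $f(s)\ge p(v_k)-s-2\omega-3$. Since $\omega^2=o(\ell)$,
$$\text{the average of }f\text{ over a short cell is at least }a_k-o(1).\tag{19}$$

Now take a *long* cell, of length $b>\ell+\omega$. Cut it into pieces at the jumps of the step function $s\mapsto\min_{g\in[s,t_0]}p(g)$. On each piece, $u$ is the minimum of $2\ell$ and a function of slope $-1$, so it is concave. By (14), each piece starts with $u\ge\ell-1$. Each piece except the last ends at a task that is not fast, and so ends with $u\ge\omega$.

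Consider a piece of length $x$, with initial value $u_0$ and final value $u_1$. We have
$$u_0\ge\ell-1,\qquad u_1\ge\max\{-1,u_0-x\},\qquad u_0\ge\min\{2\ell,u_1+x\}.$$
By concavity, the average of $u$ on the piece is at least $(u_0+u_1)/2$. The integral of $u-(\ell/2-1)$ over the piece is therefore at least
$$\tfrac x2\max\big\{u_1+1,\ \min\{|x-\ell|,\ell\}\big\}.$$
Let the last piece have length $x$ and the others total length $z=b-x$. We bound the sum of these integrals in four cases.

- If $z\ge\ell/2$ and $x\le2\ell$, it is at least $z\omega/2\ge b\omega/10$.
- If $z\ge\ell/2$ and $x>2\ell$, it is at least $b\omega/2$.
- If $z<\ell/2$ and $x\ge\ell+\omega/2$, it is at least $x\omega/4\ge b\omega/6$.
- Otherwise $\omega/2\le z<\ell/2$ and $b\le2\ell$, so it is at least $z\ell/4\ge b\omega/16$.

With (16), this shows that
$$\text{the average of }f\text{ over a long cell is at least }\ell/2+\omega/16-3.\tag{20}$$

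At most two intervals of $[0,W]$ lie outside the cells. The same argument applies to them, with two exceptions. An initial piece may start below $\ell-1$, in which case it has length at most $\ell$ and we remove it. What remains of an interval may have length at most $\ell+\omega$, in which case we remove it too. The removed set has length $O(\ell)$, and $f\ge-3$ on it.

*Step 4: summing over cells.* Let $\pi_j$ be proportional to $\lambda^j/j!$ on $\{0,\dots,J\}$, with $\lambda$ chosen so that this distribution has mean $1/2$. Put
$$q_i=\sum_{j>i}\pi_j\quad(0\le i<J),\qquad\kappa_J=-\sum_j\pi_j\ln(j!\,\pi_j).$$
Then $\sum_iq_i=1/2$. As $J\to\infty$, we have $\lambda\to1/2$, $\sum_iiq_i\to1/8$ and $\kappa_J\to(1+\ln2)/2$. Take $J$ large enough that $\sum_iiq_i\le1/7$. We compare $f$ with the target value $\theta=\ell/2+\kappa_J$.

Put $R=\omega/20$. Call a cell *cheap* if it is short and $a_k\le\ell/2+R$. By (18)–(20), every other cell contributes at least $(1-o(1))R\ell$ to $\int(f-\theta)$. By (18), a cheap cell has $|b_k-\ell|\le2R+2$.

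Suppose that cells $k-J+1,\dots,k$ are all cheap. Then $p(v_{k-j})\le p(v_k)-\ell/2$ for $1\le j\le J$. Apply (13) to $v_k,\dots,v_{k-J}$, and then Jensen's inequality with the weights $\pi_j$:
$$d_k\ge\ln\sum_{j=0}^J\frac{\exp\sum_{i<j}(\ell-b_{k-i})}{j!}-o(1)\ge\theta-\sum_iq_ib_{k-i}-o(1).$$
Since $\sum_iq_i=1/2$ and $b(b-b')\ge(b^2-b'^2)/2$, it follows that
$$b_k(a_k-\theta)\ge\frac12\sum_iq_i\big(b_k^2-b_{k-i}^2\big)-o(b_k).$$

Sum this inequality over a maximal run of cheap cells, starting from its $J$-th cell. The squares telescope. Any two squared lengths in the run differ by at most $8(R+1)\ell$, so the telescoped terms total at least
$$-4(R+1)\ell\sum_iiq_i\ge-\tfrac47(R+1)\ell.$$
By (18), the at most $J-1$ initial cells lose a further $O(\ell)$. Because $R\to\infty$, the cell that follows the run more than pays for both losses. Only the last run can lack such a cell.

Including that run and the intervals outside the cells, we obtain
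$$\int_0^W(f(s)-\theta)\,ds\ge-o(W)-O(\ell^2)=-o(W).$$

On histories that violate (12), use $C(s)-s\ge0$. These histories have probability $o(1/L)$, so they change the mean by only $o(1)$. Summing over windows gives
$$\bar\Delta_n^{\rm c}\ge L+\gamma+\ell/2+\kappa_J-o(1).$$
Letting $J\to\infty$ after $n\to\infty$ proves (6). ∎
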